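\documentclass[11pt]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the Consistency of the Bayesian Information
Criterion in Exploratory Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
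We give a short proof of the theorem of Nguyen and Hirose that the Bayesian
information criterion (BIC), along with a wide class of related criteria, is
strongly consistent for the pseudo-true number of factors in a possibly
misspecified factor model. The hypotheses and the conclusion are unchanged.
The theorem is read off from one deterministic inequality, valid for every
sample and every choice of penalties: half the approximation loss of the
selected model, plus its excess penalty, is at most a constant times $n$
times the squared error of the sample covariance matrix. This inequality
replaces the uniform approximation of the likelihood and the separate
likelihood estimates for underfitted and overfitted models. We also replace
the appeal to the Hartman--Wintner law of the iterated logarithm by a brief
supermartingale calculation, so that the proof is self-contained.
\end{abstract}

\paragraph{Keywords.}
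Bayesian information criterion; factor analysis; order selection;
misspecification; basic inequality.

\section{Introduction}\label{sec:intro}

Factor analysis explains the correlations among $p$ measurements by a few
unobserved variables; see \citet{Basilevsky1994} for an account of the
subject. The covariance matrix is modelled as
\[
\Sigma=\Lambda\Lambda^{\top}+\Psi,
\]
and the number of columns of $\Lambda$, called the factor order, has to be
inferred from the data. This is often done by maximizing a penalized Gaussian
likelihood, as in \citet{Akaike1987}, and a common penalty is that of the
Bayesian information criterion (BIC) of \citet{Schwarz1978}.

Classical consistency theory for such criteria assumes smoothness.
\citet{Haughton1988} treats smooth submanifolds of exponential families,
while \citet{Nishii1988} and \citet{SinWhite1996} treat regular models that
may be misspecified. The result of \citet{Nguyen2024} for BIC-like penalties
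is less demanding, but still asks for a unique optimal parameter. Factor
models with redundant factors are singular \citep{DrtonPlummer2017} and
generally fall outside these results. Work on nonregular order selection
includes \citet{Keribin2000} and \citet{GassiatVanHandel2013} on mixtures,
\citet{Mendes2026} on consistency in probability for dependent data, and
\citet{DrtonEtAl2026} on probabilistic principal component analysis.

For factor analysis in fixed dimension, \citet[Theorem~3.1]{NguyenHirose2026}
prove almost sure consistency under misspecification. They assume that the
best-fitting candidates have the same optimal covariance matrices, and that
the population fit deteriorates quadratically near those matrices. Their
proof, which is the only one we know of, estimates the maximized likelihood
of each candidate. Starting from the law of the iterated logarithm, it
establishes a uniform approximation of the likelihood, a linear loss for
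suboptimal models, and, by treating a near and a far region separately, an
$O(\log\log n)$ gain for optimal ones.

Our contribution is a simpler proof of the same theorem. We examine only the
model that is selected, and evaluate the likelihood at only two matrices: the
fitted covariance and the optimal covariance nearest to it. With $S_n$ and
$\Sigma_0$ denoting the sample and population covariances, this comparison
gives
\[
\tfrac{n}{2}\,(\text{excess Kullback--Leibler divergence})
+(\text{excess penalty})
\le \text{constant}\times n\|S_n-\Sigma_0\|_F^2 .
\]
The right side is $O(\log\log n)$ almost surely. For a model of the wrong
order the left side grows faster than that, so such a model is eventually
never selected.

The argument has two further advantages. First, the inequality holds for
every sample and every penalty system, so the growth conditions on the
penalties enter only in the last step. Second, no deep limit theorem is
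needed. The only probability results quoted in the proof are the strong law
of large numbers, the first Borel--Cantelli lemma, and the maximal inequality
for nonnegative supermartingales. The individual devices are known, and we
keep the nearest-point comparison of Nguyen and Hirose.

Section~\ref{sec:notation} recalls the setting. Section~\ref{sec:main} states
the theorem, the inequality behind it, and two consequences.
Section~\ref{sec:discussion} compares the two proofs and credits the sources
of our ingredients. The complete proof occupies three short appendices.

\section{Notation and technical preliminaries}\label{sec:notation}

The definitions and assumptions in this section are those of
\citet{NguyenHirose2026}.

\subsection{Setup and notation}

We observe random vectors $X_1,X_2,\dots$ in $\mathbb{R}^p$, with $p$ fixed.
We write $[r]=\{1,\dots,r\}$, which is empty if $r=0$. The Frobenius and
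operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\mathrm{op}}$, and
$\dist(\Sigma,\mathcal{S})=\inf_{\Gamma\in\mathcal{S}}\|\Sigma-\Gamma\|_F$.
We shall use the standard inequalities
\begin{equation}\label{eq:norms}
\tr(AB)\le\|A\|_F\|B\|_F,\qquad
\|ABC\|_F\le\|A\|_{\mathrm{op}}\|B\|_F\|C\|_{\mathrm{op}}.
\end{equation}

\subsection{Covariance classes}

Let $0<\underline{\psi}<\overline{\psi}<\infty$ and $0\le M<\infty$. There
are $m$ candidate models. Model $k\in[m]$ has an integer order $q_k\ge0$ and
a set $E_k\subseteq[p]\times[q_k]$ of permitted loadings, and consists of the
matrices
\[
\mathcal{F}_k=\bigl\{\Lambda\Lambda^{\top}+\Psi:\
\Lambda\in\mathbb{R}^{p\times q_k}\text{ vanishes outside }E_k,\
\|\Lambda\|_F\le M,\ \Psi\in\mathcal{P}_k\bigr\}.
\]
Here $\mathcal{P}_k$ is either the set of all $\diag(\psi_1,\dots,\psi_p)$
with each $\psi_j\in[\underline{\psi},\overline{\psi}]$, or its subset of
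multiples of the identity. Put $\mathcal{K}=\bigcup_{k\in[m]}\mathcal{F}_k$.

Only two properties of these classes matter. Each $\mathcal{F}_k$ is nonempty
and compact, being a continuous image of such a set. Also, since
$\Lambda\Lambda^{\top}$ is positive semidefinite, every
$\Sigma\in\mathcal{K}$ is positive definite with
\begin{equation}\label{eq:inverse}
\|\Sigma^{-1}\|_{\mathrm{op}}\le1/\underline{\psi}.
\end{equation}

\subsection{Gaussian quasi-likelihood}

Let $\bar X_n=n^{-1}\sum_{t\le n}X_t$ and
$S_n=n^{-1}\sum_{t\le n}(X_t-\bar X_n)(X_t-\bar X_n)^{\top}$. Apart from an
additive constant, the Gaussian log-likelihood at $(\mu,\Sigma)$ equals
$\widetilde{\ell}_n(\Sigma)-\frac n2(\bar X_n-\mu)^{\top}\Sigma^{-1}(\bar X_n-\mu)$,
where
\[
\widetilde{\ell}_n(\Sigma)
=-\frac n2\bigl\{\log\det\Sigma+\tr(S_n\Sigma^{-1})\bigr\}.
\]
Its maximum over the unknown mean and over model $k$ is therefore
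\[
T_{k,n}=\max_{\Sigma\in\mathcal{F}_k}\widetilde{\ell}_n(\Sigma).
\]

\subsection{Population quantities}

Replacing $S_n$ by the population covariance $\Sigma_0$ in
$\widetilde{\ell}_n/n$ gives the continuous function
\[
Q(\Sigma)=-\frac12\bigl\{\log\det\Sigma+\tr(\Sigma_0\Sigma^{-1})\bigr\}.
\]
Up to a constant, $-Q(\Sigma)$ is the Kullback--Leibler divergence
$\mathrm{KL}(\mathcal{N}(0,\Sigma_0)\,\|\,\mathcal{N}(0,\Sigma))$.

\begin{definition}[Optimal models and pseudo-true order]
Set $V_k=\max_{\mathcal{F}_k}Q$, $\mathcal{G}_k=\argmax_{\mathcal{F}_k}Q$ and
$V_*=\max_{k\in[m]}V_k$. The optimal models, the pseudo-true order, and the
optimal models of that order are given by
\[
K_*=\{k:V_k=V_*\},\qquad q_*=\min_{k\in K_*}q_k,\qquad
K_0=\{k\in K_*:q_k=q_*\}.
\]
\end{definition}

\subsection{Technical assumptions}

\begin{assumption}\label{ass:main}\leavevmode
\begin{enumerate}[label=\textnormal{(M\arabic*)}]
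\item\label{M1} The $X_t$ are iid from a law $P_0$ with mean $\mu_0$ and
positive definite covariance $\Sigma_0$, and $\mathbb{E}\|X_1\|^4<\infty$.
\item\label{M2} The sets $\mathcal{G}_k$, $k\in K_*$, all equal one nonempty
compact set $\mathcal{G}_*$.
\item\label{M3} Each $k\in K_*$ admits $c_k,\eta_k>0$ for which
$V_*-Q(\Sigma)\ge c_k\dist(\Sigma,\mathcal{G}_*)^2$ whenever
$\Sigma\in\mathcal{F}_k$ and $\dist(\Sigma,\mathcal{G}_*)<\eta_k$.
\end{enumerate}
\end{assumption}

Condition \ref{M3} is local and concerns only the optimal models. Our
starting point is that it extends automatically to every matrix of every
candidate, optimal or not. This is what allows all candidates to be treated
alike.

\begin{proposition}[One margin for the whole family]\label{prop:margin}
Under \ref{M2} and \ref{M3}, there is a constant $c>0$ such that
\[
V_*-Q(\Sigma)\ge c\dist(\Sigma,\mathcal{G}_*)^2
\qquad\text{for all }\Sigma\in\mathcal{K}.
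\]
\end{proposition}

\section{Main results}\label{sec:main}

Given real penalties $a_{k,n}$, the selected model, the selected order, and
the least penalty on $K_0$ are
\[
\widehat K_n=\min\argmax_{k\in[m]}\,(T_{k,n}-a_{k,n}),\qquad
\widehat q_n=q_{\widehat K_n},\qquad
a_n^*=\min_{k\in K_0}a_{k,n}.
\]

\begin{theorem}[\citealp{NguyenHirose2026}]\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds and that
\begin{enumerate}[label=\textnormal{(P\arabic*)}]
\item\label{P1} $a_{k,n}/n\to0$ for all $k\in[m]$;
\item\label{P2} $a_{k,n}-a_n^*\to\infty$ for all $k\in K_*\setminus K_0$;
\item\label{P3} $(\log\log n)/(a_{k,n}-a_n^*)\to0$ for all
$k\in K_*\setminus K_0$.
\end{enumerate}
Then, with probability one, $\widehat q_n\to q_*$.
\end{theorem}

To prove it, we measure the poor fit and the excess penalty of model $k$ by a
single nonrandom number, its \emph{deficit}
\[
D_{k,n}=\frac n2\,(V_*-V_k)+a_{k,n}-a_n^*.
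\]
A model can be selected only if the error in $S_n$ is large enough to make up
its deficit.

\begin{proposition}[Selection inequality]\label{prop:selection}
Assume \ref{M2} and \ref{M3}, and let $c$ be as in
Proposition~\ref{prop:margin}. For every $n$, every sample and every choice
of penalties,
\begin{equation}\label{eq:selection}
D_{\widehat K_n,n}\le
\frac{n\|S_n-\Sigma_0\|_F^2}{8c\,\underline{\psi}^{4}}.
\end{equation}
\end{proposition}

Lemma~\ref{lem:rate} bounds the right side under \ref{M1}. It gives a
constant $C$, depending only on $P_0$ and the candidate classes, such that
\begin{equation}\label{eq:deficit}
D_{\widehat K_n,n}\le C\log\log n
\qquad\text{for all large $n$, almost surely.}
\end{equation}
The sole purpose of \ref{P1}--\ref{P3} is to make every deficit outside $K_0$
outgrow this bound.

\subsection{Consistency of the BIC}

The BIC takes $a_{k,n}=\frac12d_k\log n$ with fixed weights $d_k>0$. Let
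$d_*=\min_{k\in K_0}d_k$ and $K_{**}=\{k\in K_0:d_k=d_*\}$. The bound
\eqref{eq:deficit} gives Corollary~3.2 and Remark~3.3 of
\citet{NguyenHirose2026} together.

\begin{corollary}[BIC]\label{cor:bic}
Let Assumption~\ref{ass:main} hold, and let $d_k>d_*$ for all
$k\in K_*\setminus K_0$. Almost surely, the BIC selects a member of $K_{**}$,
and hence the order $q_*$, for all large $n$.
\end{corollary}

\begin{proof}
The deficit grows linearly for $k\notin K_*$, and it is a positive multiple
of $\log n$ for $k\in K_*\setminus K_{**}$. Apply \eqref{eq:deficit}.
\end{proof}

\subsection{Other admissible penalties}

The same inequalities apply to some penalties that violate \ref{P3}.

\begin{corollary}[Lighter penalties]\label{cor:light}
Let Assumption~\ref{ass:main}, \ref{P1} and \ref{P2} hold. Then
$\widehat q_n\to q_*$ in probability. The convergence is almost sure if, with
$C$ as in \eqref{eq:deficit},
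\[
\liminf_{n\to\infty}\frac{a_{k,n}-a_n^*}{\log\log n}>C
\qquad\text{for all }k\in K_*\setminus K_0.
\]
\end{corollary}

\begin{proof}
Every deficit outside $K_0$ tends to infinity, and those outside $K_*$ do so
linearly. The right side of \eqref{eq:selection} is bounded in probability,
by Chebyshev's inequality applied to the averages in \eqref{eq:split} below.
This proves the first claim, and the second follows from \eqref{eq:deficit}.
\end{proof}

With weights as in Corollary~\ref{cor:bic}, the penalty
$\kappa d_k\log\log n$, of the type introduced by \citet{HannanQuinn1979}, is
thus strongly consistent once $\kappa$ is large enough. The threshold we
obtain depends on $P_0$ and the candidates, and we do not claim that it is
sharp.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the original proof}

\citet{NguyenHirose2026} compare each $T_{k,n}$ with the random benchmark
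$\sup_{\mathcal{G}_*}\widetilde{\ell}_n$. Their Lemma~B.2 approximates the
likelihood uniformly on compact sets. Their Lemma~B.3 uses that approximation
to expand the benchmark and the maximized likelihood of a suboptimal model.
Their Lemma~B.4 treats an optimal model, with one stochastic estimate near
$\mathcal{G}_*$ and another away from it.

Here the benchmark and these three lemmas give way to
Propositions~\ref{prop:margin} and~\ref{prop:selection}. The first is a
single compactness argument about $Q$, made before any data appear. The
second is a single chain of inequalities. It spends only half of the
population loss on absorbing the sampling error, and the half that remains
excludes the suboptimal models with no further estimate.

We keep three things from their argument: the use of covariance matrices in
place of loadings; the comparison with a nearest point of $\mathcal{G}_*$ in
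their Lemma~B.4, where a Lipschitz bound for the inverse is set against the
quadratic margin; and the entrywise treatment of $S_n$ in their Lemma~B.1.

That last lemma quotes the law of the iterated logarithm for variables with
only a finite variance. This is the theorem of \citet{HartmanWintner1941},
whose usual proofs require a careful truncation; see \citet{deAcosta1983}.
Only an upper bound with an unspecified constant is needed, and
Appendix~\ref{app:rate} proves one without truncation. A reader content to
quote Hartman and Wintner can stop reading that appendix at
\eqref{eq:scalar}.

\subsection{Sources of the ingredients}

Combining the defining inequality of a penalized estimator with a margin
condition, and absorbing the noise into a fraction of the excess risk, is the
standard route to oracle inequalities; see \citet{Massart2007} and
\citet[Chapter~6]{BuhlmannVanDeGeer2011}. In optimization, the same mechanism
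gives stability of solutions under quadratic growth
\citep[Section~4.4]{BonnansShapiro2000}.

The supermartingale in Appendix~\ref{app:rate} is that of
\citet[Lemmas~2.1 and~B.1]{BercuTouati2008}, with a cruder constant. The
product identity that we use to verify it is a variant of one in
\citet{Catoni2012}. Deriving iterated-logarithm bounds from a sequence of
exponential supermartingales is also a well-known method; see
\citet{delaPenaEtAl2004} and the exposition of \citet{Koolen2017}. We claim
no novelty for Lemma~\ref{lem:rate}.

\subsection{Limitations and extensions}

We do not weaken \ref{M2} or \ref{M3}, or make them easier to verify. The
constant $c$ comes from compactness, so \eqref{eq:selection} yields a
numerical guarantee only when $c$ can be bounded below by other means.

On the other hand, \eqref{eq:selection} uses neither independence nor the
factor structure. It holds for any finite family of nonempty compact sets of
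positive definite matrices satisfying \ref{M2} and \ref{M3}, with
$\underline{\psi}$ a positive lower bound on their eigenvalues.
Theorem~\ref{thm:main} therefore holds for such families, and for any data,
dependent or not, with $n\|S_n-\Sigma_0\|_F^2=O(\log\log n)$ almost surely.

\appendix

\section{Proof of the preliminary proposition}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
If no $c$ works, there are $\Sigma_i\in\mathcal{K}$, $i\ge1$, with
\[
V_*-Q(\Sigma_i)<i^{-1}\dist(\Sigma_i,\mathcal{G}_*)^2 .
\]
Along a subsequence, the $\Sigma_i$ lie in a single $\mathcal{F}_k$ and
converge to some $\Sigma\in\mathcal{F}_k$. In the limit $Q(\Sigma)\ge V_*$,
so $k\in K_*$ and $\Sigma\in\mathcal{G}_k=\mathcal{G}_*$. Far along the
subsequence we then have $\dist(\Sigma_i,\mathcal{G}_*)<\eta_k$ and
$i^{-1}<c_k$, and the display contradicts \ref{M3}.
\end{proof}

\section{An auxiliary lemma}\label{app:rate}

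We use the maximal inequality of \citet{Ville1939}: a nonnegative
supermartingale with $Z_0=1$ satisfies $\mathbb{P}(\sup_nZ_n\ge u)\le1/u$ for
all $u>0$.

\begin{lemma}[Error of the sample covariance]\label{lem:rate}
Under \ref{M1}, there is a constant $L$, depending only on $P_0$, such that
almost surely $n\|S_n-\Sigma_0\|_F^2\le L\log\log n$ for all large $n$.
\end{lemma}

\begin{proof}
With $Y_t=X_t-\mu_0$ and $\bar Y_n=\bar X_n-\mu_0$,
\begin{equation}\label{eq:split}
S_n-\Sigma_0=\frac1n\sum_{t\le n}(Y_tY_t^{\top}-\Sigma_0)
-\bar Y_n\bar Y_n^{\top}.
\end{equation}
The finitely many entries of $Y_t$ and of $Y_tY_t^{\top}-\Sigma_0$ are
centered and square integrable. So it suffices to show that a sum
$A_n=\sum_{t\le n}\xi_t$ of iid centered variables with variance
$\sigma^2<\infty$ satisfies
\begin{equation}\label{eq:scalar}
\limsup_{n\to\infty}\frac{|A_n|}{\sqrt{n\log\log n}}\le4(1+\sigma^2)
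\qquad\text{almost surely.}
\end{equation}

For real $x$ we have $e^{x^2-x}\ge1-x+x^2>0$ and
$(1-x+x^2)(1+x+x^2)=1+x^2+x^4\ge1$, whence $e^{x-x^2}\le1+x+x^2$. It follows
that
$\mathbb{E}\exp(\lambda\xi_t-\lambda^2\xi_t^2)\le1+\lambda^2\sigma^2\le
e^{\lambda^2\sigma^2}$. Thus, with $B_n=\sum_{t\le n}(\xi_t^2+\sigma^2)$, the
process $\exp(\lambda A_n-\lambda^2B_n)$ is a supermartingale starting at $1$
for each real $\lambda$.

For each integer $j\ge2$, apply the maximal inequality with $u=j^2$ and
$\lambda=\pm\lambda_j$, where $\lambda_j=\sqrt{e^{-j}\log j}$. Since
$\sum_j2j^{-2}<\infty$, the Borel--Cantelli lemma shows that almost surely,
for all large $j$ and all $n$,
\[
|A_n|\le\lambda_jB_n+\frac{2\log j}{\lambda_j}
=(e^{-j}B_n+2)\sqrt{e^j\log j}.
\]
Take $j=\lceil\log n\rceil$, so that $n\le e^j\le en$ and
$\log j\sim\log\log n$. The strong law gives $B_n/n\to2\sigma^2$, and
\eqref{eq:scalar} follows because $2\sqrt e<4$.
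\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Proposition~\ref{prop:selection}}

\begin{proof}
Write $k=\widehat K_n$ and $\Delta=S_n-\Sigma_0$. Let
$\Sigma\in\mathcal{F}_k$ attain $T_{k,n}$, and let $\Gamma$ be a point of
$\mathcal{G}_*$ nearest to $\Sigma$. By \ref{M2}, $Q(\Gamma)=V_*$ and
$\Gamma$ belongs to every model in $K_0$, including one with penalty $a_n^*$.
Since $k$ was selected,
$\widetilde{\ell}_n(\Sigma)-a_{k,n}\ge\widetilde{\ell}_n(\Gamma)-a_n^*$.
Hence
\begin{align*}
\frac{a_{k,n}-a_n^*}{n}
\le\frac{\widetilde{\ell}_n(\Sigma)-\widetilde{\ell}_n(\Gamma)}{n}
&=Q(\Sigma)-V_*
 +\frac12\tr\bigl\{\Delta\,\Gamma^{-1}(\Sigma-\Gamma)\Sigma^{-1}\bigr\}\\
&\le Q(\Sigma)-V_*
 +\frac{\|\Delta\|_F\|\Sigma-\Gamma\|_F}{2\underline{\psi}^{2}}\\
&\le Q(\Sigma)-V_*+\frac c2\|\Sigma-\Gamma\|_F^2
 +\frac{\|\Delta\|_F^2}{8c\,\underline{\psi}^{4}}\\
&\le\frac{Q(\Sigma)-V_*}{2}
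 +\frac{\|\Delta\|_F^2}{8c\,\underline{\psi}^{4}}.
\end{align*}
The four lines use, in turn, the identity
$\Gamma^{-1}-\Sigma^{-1}=\Gamma^{-1}(\Sigma-\Gamma)\Sigma^{-1}$, the bounds
\eqref{eq:norms} and \eqref{eq:inverse}, the inequality
$xy\le cx^2/2+y^2/(2c)$, and Proposition~\ref{prop:margin}. As
$Q(\Sigma)\le V_k$, this proves \eqref{eq:selection}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Proposition~\ref{prop:selection} and Lemma~\ref{lem:rate} give
\eqref{eq:deficit} with $C=L/(8c\,\underline{\psi}^{4})$. For each of the
finitely many $k\notin K_0$ we have $D_{k,n}/\log\log n\to\infty$, by
\ref{P1} if $V_k<V_*$, and by \ref{P2} and \ref{P3} if $V_k=V_*$. Almost
surely, therefore, $\widehat K_n\in K_0$ and $\widehat q_n=q_*$ for all large
$n$.
\end{proof}

\end{document}
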